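# On Zero-Error Source Coding with Feedback for Sources without Short Cycles

Claude

*Autonomous unpublished manuscript*

*Abstract*—Bakshi and Effros showed that asymptotically zero feedback permits zero-error coding at the Slepian-Wolf rate when the connectivity graph of the source and the side information has no cycles. We determine, up to a constant factor, the worst-case loss when only short cycles are excluded. For every finite memoryless source whose graph has girth at least $g$, one feedback bit per block achieves every forward rate above $H(X|Y)+I(X;Y)/\lceil g/4\rceil$. Conversely, for every even $g\ge4$ we construct sources of girth at least $g$, with $H(X)$ arbitrarily large and $H(X|Y)$ arbitrarily small, on which every zero-error interactive code has sum rate at least $H(X)/(6g+2)-\log g-7$. The worst-case loss is thus a fraction $\Theta(1/g)$ of the mutual information. The same order holds for the worst-case relative gap between the Shannon and zero-undetected-error capacities of a discrete memoryless channel.

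## I. INTRODUCTION

Side information is harder to exploit when no errors are allowed. Suppose that terminal $\mathcal E_x$ observes a memoryless source $X$, and that terminal $\mathcal E_y$ observes a correlated source $Y$ and must reproduce $X$. If a vanishing error probability is acceptable, rate $H(X|Y)$ suffices [2], so the side information saves $I(X;Y)$ bits per symbol. With zero error and one-way communication, it may save nothing [3].

Bakshi and Effros [1] asked how much of this saving a feedback link restores. Their answer depends on the bipartite graph that joins $x$ to $y$ when $p_{XY}(x,y)>0$. If the graph has no cycles, feedback of asymptotically zero rate restores the entire saving. If the graph is complete, the rates on the two links must add up to $H(X)$.

This paper studies the sources between these extremes, ordered by the girth $g$ of the graph, that is, the length of its shortest cycle. We show that one feedback bit per block restores all but a fraction $4/g$ of the saving, whatever the alphabets and probabilities. We then construct sources that lose a fraction approaching $1/(6g+2)$ of it in sum rate, however many rounds are used. In particular, no fixed girth bounds the gap to the Slepian-Wolf rate by a constant number of bits.

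The closest earlier results concern a related channel problem. Pinsker and Sheverdyaev [4] proved that the zero-undetected-error capacity $C_{0u}$ equals the Shannon capacity $C$ on cycle-free channels. Csiszár and Narayan [5] extended this to channels whose law factorizes on its support. Orlitsky [6] treated interactive coding of sources that are uniform on their support. The general random coding bound of [5], [7] does not give a loss of order $1/g$ (see Example 1). To our knowledge, the dependence of the loss on girth has not been determined before for either sources or channels.

Several known ideas enter the proofs. Our code is a source coding form of superposition coding for mismatched decoding [9]. Its auxiliary variable is chosen by a mutual information version of ball growing [10]. The converse follows Bunte, Lapidoth and Samorodnitsky [8] in passing from low noise to Sperner codes, and then applies the rank bound of [11], [12] in block form [13].

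The main task in the converse is to find a block matrix with identity diagonal blocks, support of girth $g$, and relative rank $N^{-\Omega(1/g)}$, where $N$ is the number of block rows. Constructions such as [14] exclude short odd cycles, which does not suffice here. We start from the multiplicity codes of Kopparty, Saraf and Yekhanin [15], but keep derivatives only along a two-parameter family of directions at each point. These directions come from shears in $SL_2$. The girth argument is of the type introduced by Margulis [16], and its finite-field form follows [17], where local evaluation codes on a graph of shears are used for network coding.

Section II fixes the model. In Section III, Theorem 1 gives the achievable rate, Theorem 2 gives the lower bound, and Theorem 3 transfers both to channels. Section IV contains three examples. Two supporting lemmas, including the matrix construction, are proved in the Appendix.

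## II. PRELIMINARIES

Let $(X_i,Y_i)$, $i\ge1$, be i.i.d. with probability mass function $p_{XY}$ on a finite set $\mathcal X\times\mathcal Y$. Symbols of probability zero are discarded, and logarithms are to base two. Sequences $\mathbf x$ and $\mathbf y$ are *compatible* if $p_{XY}(x_i,y_i)>0$ for all $i$. The typical set $A_\epsilon^{(n)}(\cdot)$ consists of the sequences that contain no letter of probability zero and whose type is within $\epsilon$ of the true distribution in $\ell_1$ distance. We use standard facts about types from [18].

In an interactive code of block length $n$, the terminals alternately send finitely many binary strings. Each string is a function of the sender's sequence and the earlier strings. After each history, the strings that may come next form a prefix-free set. This makes the transcript uniquely decodable, as the converse in [1] also requires.

The code is *zero-error* if $\mathcal E_y$ recovers $\mathbf x$ from $\mathbf y$ and the transcript for every compatible pair. Its rates $R_X$ and $R_Y$ are the expected numbers of bits per symbol sent by $\mathcal E_x$ and $\mathcal E_y$. As in [1], $\mathcal R_Z(X,Y)$ is the closure of the set of rate pairs of zero-error codes.

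Any map $f$ on $\mathcal X^n$ defines the following zero-error code.

1. $\mathcal E_x$ sends $f(\mathbf x)$ using a fixed number of bits.
2. $\mathcal E_y$ sends $1$ if exactly one sequence compatible with $\mathbf y$ has this value of $f$, and sends $0$ otherwise.
3. If the reply is $0$, then $\mathcal E_x$ sends $\mathbf x$ uncoded.

We call $R$ *one-bit achievable* if there are maps $f$ with at most $2^{nR}$ values for which the probability of reply $0$ vanishes as $n\to\infty$. In that case $(R,0)\in\mathcal R_Z(X,Y)$.

The *connectivity graph* $G(p_{XY})$ has disjoint copies of $\mathcal X$ and $\mathcal Y$ as its vertex classes, and has the edge $(x,y)$ when $p_{XY}(x,y)>0$. Let $d$ denote distance in this graph. A cycle $x_1,y_1,\ldots,x_\ell,y_\ell$ is *balanced* if, with $x_{\ell+1}=x_1$,

$$\prod_{i=1}^{\ell}p_{XY}(x_i,y_i)=\prod_{i=1}^{\ell}p_{XY}(x_{i+1},y_i).$$

The same definitions apply to a channel $W$, with $W(y|x)$ in place of $p_{XY}(x,y)$. Multiplying by an input distribution does not affect balance.

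Finally, for a pair $(U,Y)$, define

$$J(U;Y)=\min I(\widetilde U;\widetilde Y).$$

The minimum is over all pairs with $\widetilde U\sim p_U$, $\widetilde Y\sim p_Y$, and $p_{UY}(\widetilde U,\widetilde Y)>0$ almost surely.

## III. RESULTS

We first give an achievable rate in terms of an auxiliary variable. Call a finite-valued $U$ *admissible* if $U-X-Y$ is a Markov chain and, for each $u$, there are positive functions $\alpha_u$ and $\beta_u$ such that

$$p_{XY}(x,y)=\alpha_u(x)\beta_u(y)\quad\text{on every edge }(x,y)\text{ with }p_{UX}(u,x)>0.\tag{1}$$

*Lemma 1:* If $U$ is admissible, every $R>H(X|Y)+I(U;Y)-J(U;Y)$ is one-bit achievable.

*Proof:* Fix $\delta>0$ and then a sufficiently small $\epsilon>0$. Put

$$R_1=I(U;X)-J(U;Y)+3\delta,\qquad R_2=H(X|U,Y)+2\delta.$$

Draw $2^{n(I(U;X)+\delta)}$ codewords $\mathbf u(j)$ independently from $p_U^n$. Independently, give each index $j$ a uniform bin $B_1(j)$ out of $2^{nR_1}$, and each $\mathbf x$ a uniform bin $B_2(\mathbf x)$ out of $2^{nR_2}$. Let $j(\mathbf x)$ be the first index with $(\mathbf u(j),\mathbf x)\in A_\epsilon^{(n)}(U,X)$, and set

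$$f(\mathbf x)=\big(B_1(j(\mathbf x)),B_2(\mathbf x)\big).$$

If there is no such index, $f(\mathbf x)$ is a special symbol.

By the covering lemma, $j^*=j(X^n)$ exists with probability tending to one. Given $X^n$ and the codebook, $Y^n$ is the output of the memoryless channel $p_{Y|X}$. Hence $(\mathbf u(j^*),Y^n)\in A_{2\epsilon}^{(n)}(U,Y)$ with probability tending to one. On these events, reply $0$ requires some $\mathbf x'\ne X^n$ that is compatible with $Y^n$ and has $f(\mathbf x')=f(X^n)$. There are two cases.

a. *$j(\mathbf x')\ne j^*$.* Let $\mathcal L_1(\mathbf y)$ be the set of indices $j$ such that $\mathbf u(j)\in A_\epsilon^{(n)}(U)$ and $p_{UY}(u_i(j),y_i)>0$ for all $i$. Since $p_{UY}(u,y)\ge p_{UX}(u,x)p_{Y|X}(y|x)$, we have $j(\mathbf x')\in\mathcal L_1(Y^n)$.

A random codeword has joint type $\pi$ with a fixed $\mathbf y$ with probability at most $2^{-nI_\pi(U;Y)}$. If $\mathbf y\in A_{2\epsilon}^{(n)}(Y)$, the types counted by $\mathcal L_1(\mathbf y)$ lie within the support of $p_{UY}$ and have marginals within $2\epsilon$ of $p_U$ and $p_Y$. By compactness, they satisfy $I_\pi(U;Y)\ge J(U;Y)-\delta$ for small $\epsilon$. Therefore

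$$\mathbf E|\mathcal L_1(\mathbf y)|\le(n+1)^{|\mathcal U||\mathcal Y|}2^{n(R_1-\delta)}.$$

The codebook is independent of $Y^n$, and each index other than $j^*$ shares its bin with probability $2^{-nR_1}$. This case has vanishing probability.

b. *$j(\mathbf x')=j^*$.* Write $\mathbf u=\mathbf u(j^*)$ and $\mathbf y=Y^n$. Then $\mathbf x'$ belongs to the set $\mathcal L_2$ of sequences that are compatible with $\mathbf y$ and jointly $\epsilon$-typical with $\mathbf u$. By (1), on the support of $p_{UXY}$,

$$\log p_{X|UY}(x|u,y)=\log\big[p_{U|X}(u|x)\alpha_u(x)\big]+\log\frac{\beta_u(y)}{p_{UY}(u,y)}.$$

The first term depends only on $(u,x)$ and the second only on $(u,y)$. Typicality of $(\mathbf u,\mathbf x')$ and of $(\mathbf u,\mathbf y)$ therefore gives

$$p^n_{X|UY}(\mathbf x'|\mathbf u,\mathbf y)\ge2^{-n(H(X|U,Y)+\delta)}\quad\text{for all }\mathbf x'\in\mathcal L_2.$$

Thus $|\mathcal L_2|\le2^{n(R_2-\delta)}$, and this case has probability at most $2^{-n\delta}$.

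Some choice of codebook and bins therefore makes the probability of reply $0$ vanish. The Markov chain gives $I(U;X)=I(U;Y)+I(U;X|Y)$, so

$$R_1+R_2=H(X|Y)+I(U;Y)-J(U;Y)+5\delta.$$

Letting $\delta\to0$ completes the proof. ∎

We now take $U$ to be the center of a ball that contains $X$. The losses for successive radii have a telescoping upper bound, so one of them is small.

*Theorem 1:* Let $g\ge4$. Suppose that every cycle of $G(p_{XY})$ of length less than $g$ is balanced, as is the case when the girth is at least $g$. Then every

$$R>H(X|Y)+\frac{I(X;Y)}{\lceil g/4\rceil}$$

is one-bit achievable.

*Proof:* Let $t=\lceil g/4\rceil-1$, so that $4t<g$. Set $\psi_0=I(X;Y)$. For $j\ge1$, let

$$\psi_j=\min\big\{I(U;X):\ U\sim p_Y,\ X\sim p_X,\ d(U,X)\le2j-1\text{ almost surely}\big\}.$$

The feasible set is compact and contains the choice $U=Y$. We claim that for each $j=0,\ldots,t$ there is an admissible $U$ with

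$$I(U;Y)-J(U;Y)\le\psi_j-\psi_{j+1}.\tag{2}$$

For $j=0$, take $U=X$. It is admissible, and $J(X;Y)=\psi_1$.

For $1\le j\le t$, let $(U,X)$ attain $\psi_j$, and adjoin $Y$ so that $U-X-Y$ is a Markov chain. Lemma 3 in the Appendix shows that $U$ is admissible. Data processing gives $I(U;Y)\le\psi_j$.

Next, let $(\widetilde U,\widetilde Y)$ attain $J(U;Y)$. Both components have law $p_Y$, and $d(\widetilde U,\widetilde Y)\le2j$. Pass $\widetilde Y$ through the channel $p_{X|Y}$ to obtain $\widetilde X$. Then $\widetilde X\sim p_X$ and $d(\widetilde U,\widetilde X)\le2j+1$. Hence

$$J(U;Y)=I(\widetilde U;\widetilde Y)\ge I(\widetilde U;\widetilde X)\ge\psi_{j+1},$$

which proves (2).

The $t+1$ right-hand sides of (2) sum to $\psi_0-\psi_{t+1}\le I(X;Y)$. Apply Lemma 1 to the smallest of them. ∎

The next lemma bounds the sum rate of a source in which $Y$ usually equals $X$.

*Lemma 2:* Let $\mathcal V\subseteq\mathcal X\cap\mathcal Y$ and $\Pr\{X=Y\in\mathcal V\}\ge1-\eta$, where $\eta\le1/2$. Let $M$ be a matrix over any field, made of $b\times b$ blocks $M_{y,x}$ with $x,y\in\mathcal V$. Suppose that each $M_{y,y}$ is the identity and that $M_{y,x}=0$ whenever $p_{XY}(x,y)=0$. Then every $(R_X,R_Y)\in\mathcal R_Z(X,Y)$ satisfies

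$$R_X+R_Y\ge H(X)-\log\frac{\operatorname{rank}M}{b}-H(\eta)-\eta\log(|\mathcal X||\mathcal Y|).$$

*Proof:* Write $\rho=(\operatorname{rank}M)/b\ge1$. Call $\mathcal S\subseteq\mathcal V^r$ a *Sperner code* if every ordered pair of distinct $\mathbf z,\mathbf z'\in\mathcal S$ has a position $i$ with $p_{XY}(z_i',z_i)=0$. The block rows and columns of the Kronecker power $M^{\otimes r}$ indexed by such a code form an identity matrix of order $|\mathcal S|b^r$. Rank is multiplicative under Kronecker products, so

$$|\mathcal S|\le\rho^r.\tag{3}$$

Let $T$ be the transcript of a zero-error code of block length $n$. Set $Z_i=*$ if $X_i=Y_i\in\mathcal V$, and $Z_i=(X_i,Y_i)$ otherwise. Fix values of $T$ and $Z^n$. Each compatible pair $(\mathbf x,\mathbf y)$ producing these values is determined by the common restriction $\mathbf z$ of $\mathbf x$ and $\mathbf y$ to the positions marked $*$.

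These restrictions form a Sperner code. To see this, let $(\mathbf x,\mathbf y)$ and $(\mathbf x',\mathbf y')$ have restrictions $\mathbf z\ne\mathbf z'$, and suppose that $p_{XY}(z_i',z_i)>0$ at all marked positions. At the other positions $x_i'=x_i$, so $\mathbf x'$ is compatible with $\mathbf y$. By induction over the messages, $(\mathbf x',\mathbf y)$ also produces the transcript $T$. The decoder then has the same view for $(\mathbf x,\mathbf y)$ and $(\mathbf x',\mathbf y)$, which contradicts zero error.

By (3), $H(X^n|T,Z^n)\le n\log\rho$. Since the transcript is prefix-free,

$$n(R_X+R_Y)\ge H(T)\ge H(X^n)-H(X^n|T,Z^n)-H(Z^n).$$

The bound $H(Z_i)\le H(\eta)+\eta\log(|\mathcal X||\mathcal Y|)$ finishes the proof. ∎

Theorem 2 shows that the loss in Theorem 1 has the right order, even when short cycles are absent altogether and interaction is unrestricted.

*Theorem 2:* Let $g\ge4$ be even, let $Q>8g+2$ be a power of two, and let $\delta>0$. There is a source whose connectivity graph has girth at least $g$, with $X$ uniform on $N$ symbols, $Q\le N\le Q^{6g+2}$, and $H(X|Y)\le\delta$, such that every $(R_X,R_Y)\in\mathcal R_Z(X,Y)$ satisfies

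$$R_X+R_Y\ \ge\ \log Q-\log g-7\ \ge\ \frac{H(X)}{6g+2}-\log g-7.$$

*Proof:* Take $\mathcal V$, $G$ and $M$ from Lemma 4 in the Appendix, and let $X$ be uniform on $\mathcal V$. With probability $1-\eta$, let $Y=X$. With probability $\eta$, let $Y$ be a uniformly chosen neighbor of $X$ in $G$. The connectivity graph is then $G$.

Choose $\eta\in(0,1/2]$ so that $H(\eta)+2\eta\log N\le\min\{\delta,0.3\}$. Fano's inequality gives $H(X|Y)\le\delta$. Lemmas 2 and 4 give

$$R_X+R_Y\ge\log N-\log\frac{102\,gN}{Q}-0.3\ge\log Q-\log g-7.$$

The second inequality of the theorem follows from $N\le Q^{6g+2}$. ∎

*Corollary 1:* For even $g\ge4$, let $c_g$ be the supremum of

$$\frac{\min\{R_X+R_Y:(R_X,R_Y)\in\mathcal R_Z(X,Y)\}-H(X|Y)}{I(X;Y)}$$

over all sources with girth at least $g$ and $I(X;Y)>0$. Then

$$\frac1{6g+2}\le c_g\le\frac1{\lceil g/4\rceil}.$$

The same bounds hold if the minimum is restricted to $R_Y=0$.

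*Proof:* Theorem 1 gives the upper bound with $R_Y=0$. For the lower bound, let $Q\to\infty$ in Theorem 2 and use $I(X;Y)\le H(X)$. ∎

We turn to channels. A zero-undetected-error decoder outputs a codeword if it is the only one compatible with the received sequence, and erases otherwise. The capacity $C_{0u}$ is the supremum of the rates achievable with vanishing average erasure probability.

*Theorem 3:* Let $g\ge4$ be even. If every cycle of length less than $g$ in the graph of a discrete memoryless channel is balanced, then

$$C_{0u}\ge\Big(1-\frac1{\lceil g/4\rceil}\Big)C.$$

Conversely, for every $c<1/(6g+2)$, some channel of girth at least $g$ has $C_{0u}<(1-c)C$.

*Proof:* Let $X$ have a capacity-achieving distribution, and let $R$ be one-bit achievable through maps $f$. Partition $\mathcal X^n$ according to type and value of $f$. There are at most $(n+1)^{|\mathcal X|}2^{nR}$ classes, and $X^n$ is conditionally uniform on each. If a class is used as a codebook, its average erasure probability is at most the conditional probability of reply $0$.

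Fix $\delta>0$. For small $\epsilon$, each typical sequence has probability at most $2^{-n(H(X)-\delta)}$. The classes with fewer than $2^{n(H(X)-R-2\delta)}$ members therefore have vanishing total probability. Some larger class then has vanishing erasure probability. Hence $C_{0u}\ge H(X)-R$, and Theorem 1 gives the first claim.

For the second claim we use [8, Theorem I.2]. It states that for channels with a fixed support and $W(x|x)\ge1-\eta$ for all $x$, the capacity $C_{0u}$ tends to the supremum of the rates of Sperner codes as $\eta\to0$. For the channel in the proof of Theorem 2, (3) bounds this limit by $\log N-\log Q+\log(102g)$, while $C\to\log N$. Since $\log Q\ge(\log N)/(6g+2)$, it suffices to take $Q$ large and then $\eta$ small. ∎

## IV. DISCUSSION

Theorems 1 and 2 locate the girth needed for a small loss in bits. The gap to the Slepian-Wolf rate vanishes along any sequence of sources with $g/\log|\mathcal X|\to\infty$. On the other hand, taking $Q$ between $g^2$ and $2g^2$ in Theorem 2 gives sources whose girth is at least a constant times $\log|\mathcal X|/\log\log|\mathcal X|$ and whose gap tends to infinity.

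These are worst-case statements, and the sources of Theorem 2 have large alphabets and low noise. The two bounds on $c_g$ differ by a factor of about $24$, and we have not determined the exact constant. On a single cycle, however, Lemmas 1 and 2 agree in the low-noise limit.

*Example 1 (Noisy Typewriter):* Let $X$ be uniform on $\mathbb Z_k$, where $k\ge2$. Let $Y=X+1$ with probability $\eta$ and $Y=X$ otherwise. The connectivity graph is a cycle of length $2k$. The choice $U=X$ in Lemma 1 corresponds to the bound of [5], [7], and gives forward rate $1$ for every $k$.

Instead, let $U$ be uniform on $\mathbb Z_k\setminus\{X\}$. Deleting the symbol $u$ from $\mathcal X$ leaves a path, so $U$ is admissible. Since $I(U;Y)\le I(U;X)=\log\frac{k}{k-1}$, every rate above $H(\eta)+\log\frac{k}{k-1}$ is one-bit achievable.

In Lemma 2, the matrix with $M_{y,y}=1$, $M_{y,y-1}=-1$ and zeros elsewhere has rank $k-1$. The minimum sum rate therefore tends to $\log\frac{k}{k-1}$ as $\eta\to0$.

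The same matrix shows that the cycle-free condition of [1] cannot be weakened if it is to depend on the support alone.

*Example 2 (Any Graph with a Cycle):* Let $G$ contain a cycle of length $2k$. Label its vertices so that the pairs $(i,i)$ and $(i,i+1)$, $i\in\mathbb Z_k$, are edges. Spread mass $1-\eta$ uniformly over the edges $(i,i)$ and mass $\eta$ over all other edges of $G$. As $\eta\to0$, we have $H(X|Y)\to0$, while the bound of Lemma 2 tends to $\log\frac{k}{k-1}$. Thus $(H(X|Y),0)\in\mathcal R_Z(X,Y)$ holds for every source with connectivity graph $G$ only if $G$ is cycle-free.

Excluding just the shortest cycles already has a substantial effect.

*Example 3 (Points and Lines):* Let $(X,Y)$ be an incident point-line pair in a finite projective plane, with any distribution that is positive on all such pairs. Every two points lie on a line, so the minimum rate without feedback is $H(X)$. The achievable region of [1, Theorem 1] accordingly requires $R_X+R_Y\ge H(X)$. The girth is $6$, so Theorem 1 achieves every forward rate above $\frac12\big(H(X)+H(X|Y)\big)$ with one feedback bit per block. Likewise, Theorem 3 gives $C_{0u}\ge C/2$ for every channel without a cycle of length four.

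## APPENDIX

*Lemma 3:* Suppose that every cycle of length at most $4j$ in $G(p_{XY})$ is balanced, and let $u\in\mathcal Y$. There are positive functions $\alpha,\beta$ with $p_{XY}(x,y)=\alpha(x)\beta(y)$ on every edge $(x,y)$ such that $d(u,x)\le2j-1$.

*Proof:* Grow a breadth-first tree from $u$ to depth $2j$. Set $\beta(u)=1$, and define $\alpha$ and $\beta$ outward from $u$ so that the identity holds on tree edges. Any other edge with $d(u,x)\le2j-1$ closes, with tree edges, a cycle of length at most $(2j-1)+2j+1=4j$.

Both $p_{XY}(x,y)$ and $\alpha(x)\beta(y)$ satisfy the balance equation on this cycle. They agree on its tree edges, so they also agree on the remaining edge. ∎

*Lemma 4:* Let $g\ge4$ be even and let $Q>8g+2$ be a power of two. There exist a set $\mathcal V$ of size $N$ with $Q\le N\le Q^{6g+2}$, a bipartite graph $G$ on two copies of $\mathcal V$, and a matrix $M$ of $b\times b$ blocks over a finite field, such that

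1) $G$ has girth at least $g$ and contains every edge $(y,y)$;

2) $M_{y,y}$ is the identity, and $M_{y,x}=0$ unless $(x,y)$ is an edge of $G$;

3) $(\operatorname{rank}M)/b\le102\,gN/Q$.

*Proof:* Put

$$k=g/2,\qquad q=Q^2,\qquad s=Q/2,\qquad m=4g+1,$$

so that $m<s<q$. Let $\mathbb K=\mathbb F_{q^2}(\theta)$ have degree $k$ over $\mathbb F_{q^2}$. Fix a basis $1,\omega$ of $\mathbb F_{q^2}$ over $\mathbb F_q$, and identify $a=a_1+\omega a_2$ with $(a_1,a_2)\in\mathbb F_q^2$.

*Step 1: Points and lines.* Let

$$\mathcal V=\mathbb F_q\times SL_2(\mathbb K)\ \subseteq\ \mathbb F_q\times\mathbb K^{2\times2}\cong\mathbb F_q^m,$$

where the last identification is $\mathbb F_q$-linear. Then $Q\le N\le q^{6k+1}=Q^{6g+2}$. For $a\in\mathbb F_{q^2}$ and a point $x=(c,h)\in\mathcal V$, define

$$\nu_a=\begin{pmatrix}a\\1\end{pmatrix}\begin{pmatrix}1&-a\end{pmatrix}=\begin{pmatrix}a&-a^2\\1&-a\end{pmatrix},\qquad v_x(a)=(1,\ \theta h\nu_a).$$

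The *line* through $x$ with label $a$ consists of the points

$$x+\mu v_x(a)=\big(c+\mu,\ h(I_2+\mu\theta\nu_a)\big),\qquad\mu\in\mathbb F_q.$$

Since $\nu_a^2=0$, these points lie in $\mathcal V$, and

$$v_{x'}(a)=v_x(a)\quad\text{for every }x'\text{ on this line}.\tag{4}$$

In particular, two lines with the same label are equal or disjoint.

Split $\mathbb F_q$ into $Q$ sets of size $Q$. Their pairwise products split the label set $\mathbb F_q^2$ into $q$ grids of size $Q\times Q$, which we index as $S_c$, $c\in\mathbb F_q$. A line with label in $S_c$ has exactly one point with first coordinate $c$. Call this point its *owner*. Thus $y=(c,h)$ owns exactly the lines through $y$ with labels in $S_c$.

Let $\mathcal N(y)$ be the union of the lines owned by $y$. Let $G$ have the edge $(x,y)$ when $x\in\mathcal N(y)$. In particular, $(y,y)$ is an edge.

*Step 2: Girth.* We first show that every cycle in the point-line incidence graph contains at least $2k-1$ lines. A cycle with $j$ lines gives

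$$\prod_{i=1}^{j}(I_2+\mu_i\theta\nu_{a_i})=I_2,\tag{5}$$

with every $\mu_i\ne0$ and $a_{i+1}\ne a_i$.

Suppose that $j\le2k-2$. Move the last $\lfloor j/2\rfloor$ factors to the right side, using $(I_2+\mu\theta\nu_a)^{-1}=I_2-\mu\theta\nu_a$. Each side is now a polynomial in $\theta$ of degree less than $k$, with matrix coefficients over $\mathbb F_{q^2}$. These polynomials must be identical, so (5) also holds with $\theta$ replaced by an indeterminate. But the coefficient of degree $j$ on the left is

$$\prod_{i=1}^{j}\mu_i\ \prod_{i=1}^{j-1}(a_{i+1}-a_i)\begin{pmatrix}a_1\\1\end{pmatrix}\begin{pmatrix}1&-a_j\end{pmatrix}\ne0,$$

a contradiction.

Now let $x_1,y_1,\ldots,x_\ell,y_\ell$ be a cycle of $G$. In the incidence graph, the distinct points $x_i$ and $x_{i+1}$ are joined by a path through one or two lines owned by $y_i$. The $y_i$ are distinct, so these paths share no line and hence no edge. Together they form a closed trail, which contains a cycle with at most $2\ell$ lines. Thus $2\ell\ge2k-1$, and so $2\ell\ge g$. This proves 1).

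*Step 3: The symbol at a point.* Regard $v_x$ as a vector of $m$ polynomials over $\mathbb F_q$ in the indeterminates $a_1,a_2$. Let $W_i$ be the span of all products of $i$ of these polynomials, with $W_0=\mathbb F_q$. Left multiplication by $\theta h$ is an invertible $\mathbb F_q$-linear map, so $W_1$, and hence every $W_i$, is independent of $x$.

The space $W_1$ contains $1,a_1,a_2$, and its members have degree at most two. Therefore

$$\binom{i+2}{2}\le\dim W_i\le\binom{2i+2}{2}.$$

For a further indeterminate $\lambda$, let $V=\bigoplus_{i<s}\lambda^iW_i$ and $b=\dim V$. Then

$$b\ge\binom{s+2}{3}\ge\frac{s^3}{6},\qquad\dim W_i\le2s^2\quad(i<s).\tag{6}$$

Let $\mathcal F$ be the space of polynomials in $m$ variables over $\mathbb F_q$ of total degree less than $s(q-1)$. For $F\in\mathcal F$ and $x\in\mathcal V$, define

$$D_xF=F(x+\lambda v_x)\bmod\lambda^s.$$

If $F_{x,i}(\zeta)$ is the homogeneous part of degree $i$ of $F(x+\zeta)$, then $D_xF=\sum_{i<s}\lambda^iF_{x,i}(v_x)\in V$. We obtain a linear code

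$$\mathcal C=\{(D_xF)_{x\in\mathcal V}:F\in\mathcal F\}\subseteq V^{\mathcal V}.$$

*Step 4: Local recovery.* Fix $y=(c,h)$, and suppose that $D_xF=0$ for every $x\in\mathcal N(y)\setminus\{y\}$. For $a\in S_c$, consider the univariate polynomial $\varphi(\lambda)=F(y+\lambda v_y(a))$. By (4), it vanishes to order at least $s$ at each of the $q-1$ nonzero elements of $\mathbb F_q$. Its degree is less than $s(q-1)$, so $\varphi=0$.

Consequently, the coefficient of each $\lambda^i$ in $D_yF$ vanishes on the $Q\times Q$ grid $S_c$. This coefficient has degree at most $2s-2<Q$ in $a_1,a_2$, so it is the zero polynomial. Hence $D_yF=0$.

It follows that, on $\mathcal F$, the symbol $D_yF$ is a linear function of the symbols $D_xF$ with $x\in\mathcal N(y)\setminus\{y\}$. That is, there are linear maps $M_{y,x}:V\to V$ such that

$$D_yF+\sum_{x\in\mathcal N(y)\setminus\{y\}}M_{y,x}D_xF=0\quad\text{for all }F\in\mathcal F.$$

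Let $M_{y,y}$ be the identity and let all remaining blocks be zero. Then $M$ satisfies 2), and $\mathcal C\subseteq\ker M$.

*Step 5: Dimension.* For $x\in\mathcal V$ and a multi-index $\gamma$ of total degree less than $s-m$, let

$$P_{x,\gamma}(z)=\prod_{i=1}^{m}(z_i-z_i^q)^{\gamma_i}\big(1-(z_i-x_i)^{q-1}\big).$$

Its degree is at most $q(s-m-1)+m(q-1)=qs-q-m<s(q-1)$, so it lies in $\mathcal F$. At every $x'\in\mathcal V$,

$$P_{x,\gamma}(x'+\zeta)=\mathbf 1\{x'=x\}\,\zeta^\gamma+(\text{terms of degree greater than }|\gamma|).$$

By induction on the degree, linear combinations of these polynomials realize arbitrary homogeneous parts $F_{x,i}$, simultaneously for all $x\in\mathcal V$ and all $i<s-m$. Hence $\mathcal C$ projects onto $\big(\bigoplus_{i<s-m}\lambda^iW_i\big)^{\mathcal V}$. By (6),

$$\operatorname{rank}M\le Nb-\dim\mathcal C\le N\sum_{i=s-m}^{s-1}\dim W_i\le2ms^2N\le\frac{12m}{s}\,Nb.$$

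Finally, $12m/s=24(4g+1)/Q\le102\,g/Q$ because $g\ge4$. This proves 3). ∎
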